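# The false energy valleys of over-constrained planted RB instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhang argued that the planted RB model has a single energy valley when its constraint density $r$ is very large. We determine how far this picture holds. The model has $n$ variables, domain size $d=n^\alpha$, and $rn\ln n$ constraints of arity $k$ and tightness $p$. We fix $k\ge2$, $\alpha>0$ and $0<p<1$, and let $r\to\infty$ at any rate. With high probability there are at least $d^{(1-1/k-o(1))n}$ strict local minima that are not solutions, however fast $r$ grows. For $r=o(n^{2k-2})$ we find the largest width of these false valleys, their largest depth and their largest overlap with the planted solution, each with its leading constant. For $k\le\ell=o(n)$, the false valleys that resist all changes of up to $\ell$ variables disappear at a sharp phase transition. For fixed $\ell$ this transition lies at a density of order $n^{2k-2}$.

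**Keywords:** constraint satisfaction problem, planted RB model, energy landscape, local minimum, phase transition.

## I. INTRODUCTION

In a constraint satisfaction problem (CSP), the energy of a configuration is the number of constraints it violates. Local search moves through this energy landscape by changing a few variables at a time. Its obstacles are the valleys that contain no solution.

The RB model [1] is a random CSP with growing domains and an exactly known satisfiability threshold. Planting a solution in it gives widely used satisfiable benchmarks [2]. The solution space of the random model was studied in [3], and that of the planted model by Xu and Zhang [4].

Xu and Zhang also considered over-constrained instances, whose density $r$ is very large. Their first moment calculation shows that the energy per constraint at distance $xn$ from the planted solution approaches $p-p(1-x)^k$. This function increases with $x$. They concluded that only one valley is left, and took this as the reason why local search succeeds. But the curve is flat at $x=1$, and the calculation does not resolve energy differences that are small compared with the number $t$ of constraints.

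Local minima are better understood in some other models. For planted 3-SAT with more than $(7/6+\delta)n\ln n$ clauses, Bulatov and Skvortsov [5] proved that all local minima other than solutions lie far from the planted assignment. In the spherical spiked tensor model, uninformative optima lie in a band around the equator. Their expected number was computed in [6], and their typical number was obtained by the replica method in [7]. For two-valued models without a planted solution, sharp thresholds for stability under single flips were found in [8, 9]. We know of no earlier sharp result on the local minima of the planted RB model.

In this paper, $k\ge2$, $\alpha>0$ and $0<p<1$ are fixed, and $r=r(n)$ tends to infinity at an arbitrary rate. The results hold with high probability (w.h.p.), that is, with probability tending to 1 as $n\to\infty$. We call a local minimum other than the planted solution a false valley, and we find the following.

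1. False valleys never disappear. We determine the exponential growth rate of their typical number as a function of overlap, width and energy.
2. Suppose $r=o(n^{2k-2})$, and let $y=[2(k+1)(1-p)\alpha/(kpr)]^{1/(2k-2)}$. To leading order, the single valley picture holds exactly for overlaps above $yn$. The widest false valley has width $k^{1/(k-1)}yn$, and the deepest has depth $(k-1)py^kt$.
3. If moves may change $\ell$ variables, where $k\le\ell=o(n)$, a single valley does emerge, at an explicit sharp transition point $r_\ell$.

The main difficulty is to construct the valleys. Every variable and every small set of variables must be stable, so a statement about most variables is not enough. We plant a valley in most of the constraints and let the remaining ones cancel the bias exactly. We then draw a second valley from the posterior distribution and show that the cancellation misses it. Posterior resampling and the form of the calculation in Appendix A come from the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [10], which builds on the planting trick of Achlioptas and Coja-Oghlan [11].

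Sec. II gives the definitions. We exclude false valleys from one region in Sec. III, construct them in Sec. IV and count them in Sec. V. Their extreme sizes are found in Sec. VI, and the single valley transition in Sec. VII. Sec. VIII collects the results in a phase diagram.

## II. DEFINITIONS OF THE PLANTED RB MODEL AND ITS VALLEYS

There are $n$ variables with values in $\{1,\dots,d\}$, where $d=n^\alpha$. A planted RB instance is generated in three steps:

1. Choose a configuration $S$, the planted solution. We regard it as fixed.
2. For each of $t=rn\ln n$ constraints, independently choose a uniformly random set $e$ of $k$ variables, called its scope.
3. For each constraint, independently forbid a uniformly random set of $pd^k$ tuples among the $d^k-1$ tuples different from $S_e$.

Here $\sigma_e$ is the restriction of a configuration $\sigma$ to $e$, and rounding is ignored. Scopes may repeat, so $r$ may be arbitrarily large. The conditions $p<1-1/k$ and $\alpha>1/k$ of [4] are not needed. We write $P$ for the law of one constraint.

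Let $H(\sigma)$ be the energy and let $M(\sigma)=\{i:\sigma_i=S_i\}$. The *overlap* of $\sigma$ is $|M(\sigma)|$. To *correct* a variable outside $M(\sigma)$ is to give it its planted value. We write $\sigma^J$ for the result of correcting a set $J$, $\sigma^i$ for $\sigma^{\{i\}}$, and $\sigma^{i\to x}$ for the result of giving variable $i$ the value $x$.

A configuration $\sigma$ is *$\ell$-stable* if $H(\tau)\ge H(\sigma)$ for all $\tau\ne\sigma$ within Hamming distance $\ell$. It is *strictly* $\ell$-stable if all these inequalities are strict. A *false valley* is a 1-stable configuration other than $S$. Its *width* is the largest $\ell\le n$ for which it is $\ell$-stable. Its *depth* is the least rise above $H(\sigma)$ needed to reach a lower energy by changing one variable at a time.

**Scales.** Put
$$\bar p=\frac{pd^k}{d^k-1},\qquad v=\bar p(1-\bar p),\qquad \Delta=\frac{kt}{n},\qquad \gamma=\sqrt{2v\Delta\ln d},\qquad \theta=\frac{\gamma}{v\Delta}.\tag{1}$$
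The average degree is $\Delta$. The energy unit $\gamma$ is roughly what one variable gains by choosing the best of its $d$ values. Since $r\to\infty$,
$$\ln n\ll\gamma,\qquad \sqrt\Delta\ll\gamma\ll\Delta,\qquad \theta\to0,\qquad tv\theta^2=\frac{2n\ln d}{k}.\tag{2}$$

Let $\xi_c(\sigma)$ indicate that $\sigma$ violates a constraint $c$ with scope $e$, and let $\zeta_c(\sigma)=\xi_c(\sigma)-\bar p\,\mathbf 1[\sigma_e\ne S_e]$. Then $\mathbb E_P[\zeta_c(\sigma)\mid e]=0$, and
$$\mathbb E_P[\zeta_c(\sigma)\zeta_c(\tau)\mid e]=\begin{cases}v,&\sigma_e=\tau_e\ne S_e,\\ O(d^{-k}),&\text{otherwise.}\end{cases}\tag{3}$$
If $\nu(M)$ is the number of constraints with scope inside $M$, then
$$H(\sigma)=\bar pt-\bar p\,\nu(M(\sigma))+\sum_c\zeta_c(\sigma).\tag{4}$$

For $m\ge0$, $\ell\ge1$ and $m+\ell\le n$, define
$$\Phi(m)=\bar pt\,\frac{\binom mk}{\binom nk},\qquad s(m,\ell)=\frac{\Phi(m+\ell)-\Phi(m)}{\ell\gamma}.\tag{5}$$
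The mean energy at overlap $m$ is $\bar pt-\Phi(m)$. So $s(m,\ell)$ is the mean *slope* towards $S$ over $\ell$ corrections, in units of $\gamma$. Since $\Phi$ is convex, $s$ is nondecreasing in both arguments, and
$$s(m,\ell)\ge s(0,m+\ell)=\frac{\bar p\Delta}{k\gamma}\,\frac{\binom{m+\ell-1}{k-1}}{\binom{n-1}{k-1}}.\tag{6}$$
In particular, $s(m,\ell)=O(1)$ implies $m+\ell=o(n)$.

**Tail bounds.** Consider a sum $T$ of independent terms, each bounded by $C$ in absolute value, with variance at most $V$. Bernstein's inequality gives
$$\Pr(T-\mathbb ET\ge z)\le\exp\left(-\frac{z^2}{2V+2Cz}\right).\tag{7}$$
Suppose $C=O(1)$ and $V\le\eta j\Delta$ for an integer $j\ge1$. Then (2) and (7) give
$$|T-\mathbb ET|\le\big(O(\sqrt\eta)+o(1)\big)j\gamma\tag{8}$$
except with probability $2(nd)^{-3j}$, uniformly in $j$. Hence (8) holds w.h.p. simultaneously for any family with at most $(nd)^j$ sums for each $j$. The ways of changing $j$ variables of a given configuration form such a family.

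Constants in $O(\cdot)$ never depend on the small constants $\delta,\eta,\epsilon$. Terms $o(\cdot)$ may depend on them.

## III. THE REGION WITHOUT FALSE VALLEYS

In this section we show that no configuration can resist a slope larger than $\sqrt{k+1}$.

**Theorem 1.** *Let $r\to\infty$ and fix $\delta>0$. There is $\eta>0$ such that w.h.p. the following holds for every $m$, every $\sigma$ of overlap $m$, and every $1\le\ell\le n-m$. Some set $J$ of $\ell$ variables outside $M(\sigma)$ satisfies*
$$H(\sigma^J)-H(\sigma)<\begin{cases}\ell\gamma\,[\sqrt{k+1}+\delta-s(m,\ell)],&m+\ell\le\eta n,\\ 0,&m+\ell>\eta n.\end{cases}\tag{9}$$
*In particular, $S$ is the only solution, and no configuration of overlap $m$ is $\ell$-stable if $s(m,\ell)\ge\sqrt{k+1}+\delta$.*

*Proof.* Fix $\sigma$ and $\ell$. Let $J$ be a uniformly random set of $\ell$ variables outside $M(\sigma)$, and define
$$F(c)=\frac{n-m}{\ell}\,\mathbb E_J[\xi_c(\sigma^J)-\xi_c(\sigma)],\qquad X(c)=-k\zeta_c(\sigma).$$
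A given scope meets $J$ with probability at most $k\ell/(n-m)$, so $|F|\le k$. Also,
$$\sum_cF(c)=\frac{n-m}{\ell}\,\mathbb E_J[H(\sigma^J)-H(\sigma)],\qquad t\,\mathbb E_PF=-(n-m)\gamma\,s(m,\ell).\tag{10}$$
Take $\eta<1/2$. There are two cases.

**1. $m+\ell\le\eta n$.** The scope $e$ misses $M(\sigma)$ with probability $1-O(\eta)$. Fix such a scope. For each $i\in e$, the event $J\cap e=\{i\}$ has probability $(1-O(\eta))\ell/(n-m)$. The event $|J\cap e|\ge2$ has probability $O(\eta)\ell/(n-m)$. Since $k\ge2$, the $k+1$ tuples $\sigma_e$ and $\sigma^i_e$ $(i\in e)$ are distinct and differ from $S_e$. Therefore
$$F(c)=X(c)+\sum_{i\in e}\zeta_c(\sigma^i)+O(\eta).$$
By (3), for fixed $\lambda,\mu\ge0$,
$$t\,\mathbb E_P(\lambda X+\mu F)^2=nv\Delta\,\big[k(\lambda+\mu)^2+\mu^2+O(\eta)+o(1)\big].\tag{11}$$
If (9) fails for every $J$, then $\sum_cF(c)$ exceeds its mean by at least $(n-m)\gamma(\sqrt{k+1}+\delta)$. Apply (7), using (11) with $\lambda=0$, $\mu=1$. The probability is at most
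$$d^{-n(1+\delta/\sqrt{k+1})^2(1-O(\eta)-o(1))}.$$
For small $\eta$, the sum over the at most $nd^n$ pairs $(\sigma,\ell)$ tends to zero.

**2. $m+\ell>\eta n$.** By (6), $\gamma s(m,\ell)\ge c_1\Delta$ for a constant $c_1=c_1(\eta)>0$. The function $F$ vanishes on scopes inside $M(\sigma)$, so $\sum_cF(c)$ has variance at most $k^2\Delta(n-m)$. By (7) and (10), this sum is nonnegative with probability at most $\exp(-c_2\Delta(n-m))$, where $c_2=c_2(\eta)>0$. There are at most $n(nd)^{n-m}$ pairs $(\sigma,\ell)$ with overlap $m$. Since $\Delta\gg\ln n$, the union bound tends to zero.

Finally, the choice $\ell=n-m$ gives $H(S)<H(\sigma)$ for all $\sigma\ne S$. ∎

## IV. THE CONSTRUCTION OF FALSE VALLEYS

In this section we construct valleys that match Theorem 1. They have two parameters, $u$ and $w$. At each variable, the local energy of the current value is about $u\gamma$ below its mean, and that of the planted value is about $w\gamma$ above its mean. The best remaining value is about $\gamma$ below its mean.

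Suppose $\tau$ differs from $\sigma$ in $j$ variables, of which $j'$ are corrected. The description above suggests a barrier of $\gamma\kappa(\sigma,\tau)$, where
$$\kappa(\sigma,\tau)=(u+w)j'+(u-1)(j-j').$$

**Theorem 2.** *Let $r\to\infty$, and let $m=m(n)$ and $\ell=\ell(n)$ satisfy $s(m,\ell)=O(1)$. Fix $\delta>0$ and $u,w\ge0$ with $I=u^2/k+w^2<1$. W.h.p. there are at least $d^{(1-I-\delta)n}$ configurations $\sigma$ of overlap $m$ such that*
$$H(\sigma)\le\bar pt-(u-\delta)n\gamma/k\tag{12}$$
*and, for every $\tau$ at distance $j\le\ell$ from $\sigma$,*
$$H(\tau)-H(\sigma)\ge\gamma\,[\kappa(\sigma,\tau)-\delta j]-[\Phi(m+j')-\Phi(m)].\tag{13}$$

*Proof.* By (6), $m+\ell=o(n)$. Fix a set $M$ of $m$ variables and let $\Omega=\{\sigma:M(\sigma)=M\}$. Then $|\Omega|=(d-1)^{n-m}=d^{n-o(n)}$. Let $\epsilon>0$ be a small constant. A constant $K=K(k,\alpha,p)$ will be chosen below. For $\sigma\in\Omega$ put
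$$h_\sigma(c)=\theta\Big[-u\,\zeta_c(\sigma)+w\sum_{i\in e\setminus M}\zeta_c(\sigma^i)\Big].\tag{14}$$

**A second way to generate the instance.** We split the constraints into three groups. For $q=1,2,3$, let $G_q(\sigma,\tau)$ be the sum of $\zeta_c(\tau)-\zeta_c(\sigma)$ over group $q$. Densities below are taken with respect to $P$. Within each step, constraints are drawn independently.

1. Choose $\sigma\in\Omega$ uniformly. Independently assign each of the $t$ positions to group 1, 2 or 3, with probabilities $1-2\epsilon$, $\epsilon$ and $\epsilon$.
2. Draw group 1 with density $1+h_\sigma$. Let $B$ be the set of variables $i$ for which some change $\tau=\sigma^{i\to x}\ne\sigma$ has
$$G_1(\sigma,\tau)<(\kappa(\sigma,\tau)-\sqrt\epsilon)\gamma.\tag{15}$$
3. Draw group 2 with density $1+g_\sigma$, where
$$g_\sigma(c)=-\frac{K\theta}{\epsilon}\,\zeta_c(\sigma)\,\mathbf 1[e\cap B\ne\emptyset].$$
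4. Draw group 3 with density $1-g_\sigma-\frac{1-2\epsilon}{\epsilon}h_\sigma$.

Group 1 creates a valley, group 2 repairs its unstable variables, and group 3 cancels both biases. The functions $h_\sigma$ and $g_\sigma$ tend to zero uniformly and have mean zero on each scope. So for large $n$ these are probability densities, and scopes remain uniform.

*With the groups forgotten, the result is exactly a planted RB instance.* To see this, condition on $\sigma$ and on the positions and constraints of group 1. The other constraints are then independent, and their density is the average of those in steps 3 and 4. This average is $1-\frac{1-2\epsilon}{2\epsilon}h_\sigma$, which does not depend on $B$. Hence, given only $\sigma$, all $t$ constraints are independent with density
$$(1-2\epsilon)(1+h_\sigma)+2\epsilon\Big(1-\frac{1-2\epsilon}{2\epsilon}h_\sigma\Big)=1.$$

From now on we condition on the assignment of positions to groups. We may assume that the group sizes satisfy $t_1\sim(1-2\epsilon)t$ and $t_2\sim t_3\sim\epsilon t$.

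**Changes of one variable.** Let $\tau=\sigma^{i\to x}\ne\sigma$. Only scopes containing $i$ contribute to $G_q(\sigma,\tau)$. All but an $o(1)$ fraction of these contain no other variable of $M$. Thus (3) and $v\theta\Delta=\gamma$ give
$$\mathbb E\,G_1(\sigma,\tau)=(1-2\epsilon)\big(u+w\mathbf 1[x=S_i]\big)\gamma+o(\gamma).\tag{16}$$
The variance is at most $\Delta$, and $\kappa(\sigma,\tau)\le\sqrt k+1$. By (8), we can choose $K=K(k,\alpha,p)$ so that w.h.p. all single changes satisfy
$$G_1(\sigma,\tau)\ge(\kappa(\sigma,\tau)-K)\gamma.$$

We next show that $B$ is small. For $x=S_i$, the event (15) has probability $o(1)$ by (16), (2) and Chebyshev's inequality. For the other values write $G_1(\sigma,\tau)=Z(\tau)-Z(\sigma)$, where $Z$ sums $\zeta_c$ over the constraints of group 1 containing $i$. Chebyshev's inequality gives $Z(\sigma)\le-(u-\sqrt\epsilon/2)\gamma$ with probability $1-o(1)$. Each $Z(\tau)$ has mean $o(\gamma)$ and variance at most $v\Delta$, so (7) gives
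$$\Pr\big(Z(\tau)<-(1+\sqrt\epsilon/2)\gamma\big)\le d^{-(1+\sqrt\epsilon/2)^2+o(1)}=o(1/d).$$
Summing over $x$ gives $\Pr(i\in B)=o(1)$, uniformly in $i$. Hence $|B|=o(n)$ w.h.p.

Now condition on group 1. By (3), the mean of $G_2(\sigma,\tau)$ is $(K+o(1))\gamma$ if $i\in B$, and at least $-o(\gamma)$ otherwise. Its variance is at most $2\epsilon\Delta$. By (8), w.h.p. every single change, whether inside or outside $B$, satisfies
$$(G_1+G_2)(\sigma,\tau)\ge\big(\kappa(\sigma,\tau)-O(\sqrt\epsilon)\big)\gamma.$$

**Changes of several variables.** Let $\tau$ differ from $\sigma$ on a set $J$ of size $j\le\ell$, and put
$$R(c)=\zeta_c(\tau)-\zeta_c(\sigma)-\sum_{i\in J}\big[\zeta_c(\sigma^{i\to\tau_i})-\zeta_c(\sigma)\big].$$
Then $|R|\le k+1$ and $\mathbb E_PR=0$. Moreover $R=0$ unless $|e\cap J|\ge2$, an event of probability at most $k^2j^2/n^2=o(j/n)$. The densities of groups 1 and 2 are $1+O(\theta/\epsilon)$. So in each of these groups the sum of $R$ has mean $o(j\theta\Delta)=o(j\gamma)$ and variance $o(j\Delta)$. By (8), both sums are w.h.p. $o(j\gamma)$ for all $\tau$.

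Since $\kappa$ is additive over the changed variables, w.h.p.
$$(G_1+G_2)(\sigma,\tau)\ge\gamma\,[\kappa(\sigma,\tau)-O(\sqrt\epsilon)j]\quad\text{for all }\tau\text{ at distance }j\le\ell.\tag{17}$$
The sum of $\zeta_c(\sigma)$ has mean $-((1-2\epsilon)u+o(1))n\gamma/k$ over group 1, and nonpositive conditional mean over group 2. Both variances are at most $t=o(n^2\gamma^2)$. So w.h.p. also
$$\sum_{c\text{ in groups }1,2}\zeta_c(\sigma)\le-(u-O(\sqrt\epsilon))\,n\gamma/k.\tag{18}$$

**Resampling the valley.** Let $\mathcal D$ denote the constraints of groups 1 and 2, and let $\pi$ be the conditional law of $\sigma$ given $\mathcal D$. Draw $\sigma'$ from $\pi$, independently of $\sigma$ and group 3 given $\mathcal D$. Then $(\sigma',\mathcal D)$ has the same law as $(\sigma,\mathcal D)$. Hence (17) and (18) hold w.h.p. with $\sigma'$ in place of $\sigma$.

Let $U=\{i:\sigma_i=\sigma'_i\}$, which contains $M$. In Appendix A we use $I<1$ and $|B|=o(n)$ to prove that w.h.p.
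$$|U|\le\epsilon n\qquad\text{and}\qquad\pi(\sigma')\le d^{-(1-I-\epsilon)n}.\tag{19}$$

**Group 3 does not destroy the new valley.** Condition on $(\sigma,\sigma',\mathcal D)$ with $|U|\le\epsilon n$. Group 3 still has the law given in step 4. On each scope, its density differs from 1 by a combination of $\zeta_c(\sigma)$ and the $\zeta_c(\sigma^i)$, with coefficients $O(\theta/\epsilon)$.

Let $\tau$ differ from $\sigma'$ on a set $J$ of size $j\le\ell$. Only scopes meeting $J$ contribute to $G_3(\sigma',\tau)$. Suppose such a scope contains a variable $i_0\notin U\cup J$. Then
$$\tau_{i_0}=\sigma'_{i_0}\notin\{\sigma_{i_0},S_{i_0}\},$$
so neither $\tau_e$ nor $\sigma'_e$ is among the tuples $\sigma_e,\sigma^i_e$. The probability that a scope meets $J$ and lies inside $U\cup J$ is at most $(kj/n)(\epsilon+o(1))$. Therefore (3) gives
$$|\mathbb E\,G_3(\sigma',\tau)|\le t_3\cdot O(\theta/\epsilon)\cdot\frac{kj}{n}\,(\epsilon+o(1))=O(\epsilon)j\gamma.$$
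The variance is at most $2\epsilon j\Delta$. By (8), w.h.p. $|G_3(\sigma',\tau)|=O(\sqrt\epsilon)j\gamma$ for all these $\tau$.

Similarly, $\sigma'_e$ is among the tuples $\sigma_e,\sigma_e^i$ only if $e\subseteq U$. So the sum of $\zeta_c(\sigma')$ over group 3 has mean $O(\epsilon)n\gamma$ and variance at most $t$. For small $\epsilon$, this together with (4) and (18) proves (12) for $\sigma'$.

To prove (13) we must also bound the term $\nu$ in (4). If $J'$ is the set of corrected variables, then $M(\tau)\subseteq M\cup J'$. The sum $\bar p\,[\nu(M\cup J')-\nu(M)]$ has mean $\Phi(m+j')-\Phi(m)=O(j'\gamma)$ and variance $O(j'\gamma)=o(j'\Delta)$. By (8), w.h.p. it is within $o(j'\gamma)$ of its mean for all $J'$ of size at most $\ell$. Combining this with (4), (17) and the bound on $G_3$ proves (13) for $\sigma'$, when $\epsilon$ is small.

**Counting.** Let $\mathcal V$ be the set of configurations in $\Omega$ that satisfy (12) and (13) and have $\pi$-mass at most $d^{-(1-I-\epsilon)n}$. We have shown that $\Pr(\sigma'\in\mathcal V)\to1$. Given all three groups, $\sigma'$ has law $\pi$. Hence $\mathbb E\,\pi(\mathcal V)\to1$, and w.h.p. $\pi(\mathcal V)\ge1/2$. This forces $|\mathcal V|\ge\frac12d^{(1-I-\epsilon)n}$. Taking $\epsilon<\delta$ completes the proof. ∎

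## V. THE NUMBER OF FALSE VALLEYS

In this section we show that the construction gives the right number of valleys. For $a\ge0$ and $b\ge1$ define
$$\Sigma(a,b)=1-\min\Big\{\frac{u^2}{k}+w^2:\ u\ge b,\ u+w\ge a\Big\}.\tag{20}$$
The minimum is attained at $u=\max\{b,ka/(k+1)\}$ and $w=\max\{a-u,0\}$. In particular,
$$\Sigma(a,1)=\begin{cases}1-1/k,&0\le a\le1,\\ 1-1/k-(a-1)^2,&1\le a\le1+1/k,\\ 1-a^2/(k+1),&a\ge1+1/k.\end{cases}\tag{21}$$
This is positive exactly when $a<\sqrt{k+1}$.

**Theorem 3.** *Let $r\to\infty$ and $s(m,\ell)\to a<\infty$, and fix $b\ge1$. Let $N$ be the number of $\ell$-stable configurations with overlap $m$ and energy at most $\bar pt-bn\gamma/k$. If $\Sigma(a,b)<0$, then w.h.p. $N=0$. If $\Sigma(a,b)>0$, then w.h.p.*
$$N=d^{(\Sigma(a,b)+o(1))n}.$$
*The same holds for strictly $\ell$-stable configurations. For $b=1$, the energy condition may be dropped.*

*Proof.* Let $(u,w)$ attain the minimum in (20), and let $I=u^2/k+w^2$.

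**Lower bound.** Suppose $I<1$. Apply Theorem 2 with parameters $(u+2\delta,w)$, where $\delta$ is small. Convexity gives $\Phi(m+j')-\Phi(m)\le j'\gamma(a+o(1))$. Since $u\ge1$ and $u+w\ge a$, inequality (13) gives
$$H(\tau)-H(\sigma)\ge(\delta-o(1))j\gamma>0\qquad(1\le j\le\ell).$$
Inequality (12) gives the energy condition. So at least $d^{(1-I-O(\delta))n}$ strictly $\ell$-stable configurations are counted.

**Every valley has low energy.** Fix $\delta>0$. We claim that w.h.p. every counted configuration satisfies
$$\sum_cX(c)\ge(b-\delta)n\gamma,\tag{22}$$
where $X(c)=-k\zeta_c(\sigma)$ as in Sec. III.

First let $b>1$. For $|M|=m$, the mean of $\bar p\,\nu(M)$ is $\Phi(m)\le m\gamma s(m,\ell)=o(n\gamma)$, and its variance is no larger. By (8) with $j=n$, w.h.p. $\nu(M)=o(n\gamma)$ for all such $M$. Then (22) follows from (4) and the energy condition.

For $b=1$ we use only 1-stability. Let $Z_i(\tau)$ be the sum of $\zeta_c(\tau)$ over the constraints containing $i$, so that $\sum_cX(c)=-\sum_iZ_i(\sigma)$. Fix a small $\eta>0$. Call a variable $i\notin M(\sigma)$ *flexible* if
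$$Z_i(\sigma^{i\to x})\le-(1-\eta)\gamma\quad\text{for some }x\notin\{\sigma_i,S_i\}.$$
This change leaves $M(\sigma)$ unaltered. So if $\sigma$ is 1-stable, every flexible variable has $Z_i(\sigma)\le-(1-\eta)\gamma$.

By (8), w.h.p. all degrees are $(1+o(1))\Delta$. Condition on such scopes. Each $Z_i(\sigma^{i\to x})$ above is then a centred binomial variable with variance $(1+o(1))v\Delta$. Since $\sqrt\Delta\ll\gamma\ll\Delta$, the binomial moderate deviation estimate gives
$$\Pr\big(Z_i(\sigma^{i\to x})\le-(1-\eta)\gamma\big)=\exp\Big(-(1+o(1))\frac{(1-\eta)^2\gamma^2}{2v\Delta}\Big)=d^{-(1-\eta)^2+o(1)}.$$

Different pairs $(i,x)$ use disjoint sets of entries of the constraint tables. The indicators of independent uniform subsets of fixed sizes are negatively associated [12]. Hence, for increasing events depending on disjoint sets of entries, the probability of the intersection is at most the product of the probabilities. So a given set of $\lceil\eta n\rceil$ variables outside $M(\sigma)$ contains no flexible variable with probability at most
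$$\big(1-d^{-(1-\eta)^2+o(1)}\big)^{(d-2)\eta n}\le\exp(-\eta nd^{\eta}).$$
There are at most $(2d)^n$ choices of $\sigma$ and the set. Thus w.h.p., for every $\sigma$ of overlap $m$, all but at most $2\eta n$ variables are flexible.

For a fixed set $W$ of at most $2\eta n$ variables, the sum $\sum_{i\in W}Z_i(\sigma)=\sum_c|e\cap W|\zeta_c(\sigma)$ has mean zero and variance $O(\eta n\Delta)$. By (8) with $j=n$, w.h.p. it is $O(\sqrt\eta)n\gamma$ for all $\sigma$ and $W$. Let $W$ consist of all variables that are not flexible. We obtain $\sum_cX(c)\ge(1-O(\sqrt\eta))n\gamma$, which proves (22).

**Upper bound.** Put $\lambda=u/k-w$ and $\mu=w$. Both are nonnegative. If $\lambda>0$ then $u=b$, and if $\mu>0$ then $u+w=a$. Hence
$$\lambda b+\mu a=I=k(\lambda+\mu)^2+\mu^2.$$
Every $\ell$-stable configuration has $\sum_cF(c)\ge0$. By (10) and (22), for every counted configuration the sum $\sum_c(\lambda X+\mu F)$ therefore exceeds its mean by at least $(I-O(\delta))n\gamma$.

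Since $m+\ell=o(n)$, formula (11) bounds the variance of this sum by $(I+o(1))nv\Delta$. By (7), a fixed $\sigma$ has such a deviation with probability at most $d^{-(I-O(\delta))n}$. Apply Markov's inequality to the number of configurations with this deviation. It gives $N\le d^{(1-I+O(\delta))n}$ w.h.p. As $\delta$ is arbitrary, both conclusions follow. ∎

## VI. THE OVERLAP, WIDTH AND DEPTH OF FALSE VALLEYS

In this section we find how close to $S$ a false valley can lie and how large it can be. Put
$$y=\left(\frac{2(k+1)(1-p)\alpha}{kpr}\right)^{1/(2k-2)}.\tag{23}$$

**Theorem 4.** *Let $r\to\infty$ and $r=o(n^{2k-2})$. W.h.p., among all false valleys,*

1. *the largest overlap is $(1+o(1))\,yn$;*
2. *the largest width is $(1+o(1))\,k^{1/(k-1)}yn$;*
3. *the largest depth is $(1+o(1))\,(k-1)py^kt$.*

*Proof.* We have $y\to0$, $yn\to\infty$ and $p\Delta y^{k-1}\sim\sqrt{k+1}\,\gamma$. So for fixed $x>0$,
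$$s(\lfloor xyn\rfloor,1)\to\sqrt{k+1}\,x^{k-1},\qquad s(0,\lfloor xyn\rfloor)\to\frac{\sqrt{k+1}}{k}\,x^{k-1}.\tag{24}$$

**Overlap and width.** For $x<1$, Theorem 3 gives false valleys of overlap $\lfloor xyn\rfloor$. For $x>1$, Theorem 1 and the monotonicity of $s$ exclude this overlap and all larger ones.

Now let $\ell=\lfloor xyn\rfloor$. For $x<k^{1/(k-1)}$, Theorem 3 gives $\ell$-stable false valleys of overlap zero. For $x>k^{1/(k-1)}$, Theorem 1 excludes them at every overlap $m\le n-\ell$, because $s(m,\ell)\ge s(0,\ell)$. At larger overlaps, the unique solution $S$ is within distance $\ell$.

**Upper bound on the depth.** Start from any false valley and apply (9) repeatedly with $\ell=1$. This gives a path to $S$ on which the overlap increases by one at each step. By (24) and monotonicity, the total rise along the path is at most
$$\gamma\sum_{m=0}^{n-1}\max\{\sqrt{k+1}+\delta-s(m,1),\,0\}=(1+O(\delta))\sqrt{k+1}\,\gamma yn\int_0^1(1-x^{k-1})\,dx.$$
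This is the required bound, since
$$(1-1/k)\sqrt{k+1}\,\gamma yn\sim(k-1)py^kt.\tag{25}$$

**Lower bound on the depth.** Apply Theorem 2 with
$$m=0,\qquad \ell=\lceil10\sqrt{k+1}\,yn\rceil,\qquad (u,w)=\frac{1-\delta}{\sqrt{k+1}}\,(k,1).$$
Here $s(0,\ell)=O(1)$ and $I=(1-\delta)^2$. Let $\sigma$ be one of the resulting configurations, and let $j_0=\lfloor yn\rfloor$. For $j'\le j_0$, (24) gives $\Phi(j')\le j'\gamma(\sqrt{k+1}/k+o(1))$. Also $k/\sqrt{k+1}>1.15$. So for small $\delta$, (13) gives
$$H(\tau)-H(\sigma)\ge\gamma\Big[(1-O(\delta))(1-1/k)\sqrt{k+1}\,j'+\frac{j-j'}{10}\Big]\ge\frac{\gamma j}{10}$$
whenever $j\le\ell$ and $j'\le j_0$. In particular, $\sigma$ is a false valley.

A path to a lower energy must leave this region. Each step changes $j$ and $j'$ by at most one, so the path visits a point of the region with $j'=j_0$ or $j=\ell$. In both cases the rise is at least $1-O(\delta)$ times the quantity in (25). ∎

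Theorem 4 also covers the large constant densities considered in [4]. For every $\delta>0$ and every sufficiently large fixed $r$, its three formulas hold within a factor $1\pm\delta$ with probability at least $1-\delta$, for all large $n$. Otherwise we could choose a slowly growing sequence $r(n)$ that contradicts the theorem.

## VII. THE SINGLE VALLEY PHASE TRANSITION

In this section we allow moves that change up to $\ell$ variables, and ask when $S$ becomes the only local minimum. For $\ell\ge k$ put
$$r_\ell=\frac{2k(k+1)(1-p)\alpha}{p}\left[\frac{\binom{n-1}{k-1}}{\binom{\ell-1}{k-1}}\right]^2.\tag{26}$$

**Theorem 5.** *Let $r\to\infty$ and fix $0<\delta<1$.*

1. *If $1\le\ell<k$, then w.h.p. there are $d^{(1-1/k+o(1))n}$ strictly $\ell$-stable false valleys of overlap zero.*
2. *If $k\le\ell=o(n)$ and $r\le(1-\delta)r_\ell$, then w.h.p. there are at least $d^{c_0n}$ strictly $\ell$-stable false valleys, where $c_0=c_0(k,\delta)>0$.*
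3. *If $k\le\ell=o(n)$ and $r\ge(1+\delta)r_\ell$, then w.h.p. $S$ is the only $\ell$-stable configuration.*

*Proof.* For $\ell<k$ we have $s(0,\ell)=0$ at every density. So part 1 follows from Theorem 3 and (21).

For $\ell\ge k$, formulas (1) and (6) give
$$s(0,\ell)^2=(1+o(1))(k+1)\,r/r_\ell.$$
In part 2, every subsequence has a further subsequence on which $s(0,\ell)$ tends to some $a\le\sqrt{(k+1)(1-\delta)}$. By (21), $\Sigma(a,1)$ is bounded below by a positive constant depending only on $k$ and $\delta$. Theorem 3 applies.

In part 3, $s(m,\ell)\ge s(0,\ell)$ exceeds $\sqrt{k+1}$ by a positive constant. Theorem 1 excludes every overlap $m\le n-\ell$. All remaining configurations are within distance $\ell$ of the unique solution. ∎

We call $r_\ell$ the *single valley transition point* for moves of size $\ell$. For binary constraints and moves of two variables, $r_2\sim12(1-p)\alpha n^2/p$.

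## VIII. PHASE DIAGRAM OF OVER-CONSTRAINED INSTANCES

Theorems 4 and 5 give the following picture as $r$ grows.

| Density | Largest width of a false valley, w.h.p. |
|---|---|
| $1\ll r\ll n^{2k-2}$ | $(1+o(1))\,k^{1/(k-1)}yn$ |
| $(1+\delta)r_{\ell+1}\le r\le(1-\delta)r_\ell$, fixed $\ell\ge k$ | exactly $\ell$ |
| $r\ge(1+\delta)r_k$ | exactly $k-1$ |

In the first range the largest depth is $o(t)$, which agrees with the limiting energy curve of [4]. Measured in violated constraints, however, it does not decrease. For $k=2$ it equals $(3+o(1))(1-p)\,n\ln d$ throughout the range. For $k\ge3$ it grows in proportion to $r^{(k-2)/(2k-2)}\,n\ln n$.

The instances become tractable long before the false valleys shrink to bounded width. Consider the pairs consisting of a $k$-set and a non-planted tuple on it that no constraint forbids. Their expected number is at most
$$\binom nk d^k\exp\Big(-\bar pt\Big/\binom nk\Big).$$
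This tends to zero at $r=Cn^{k-1}$ for a large constant $C$, and then $S$ can be read directly from the constraint tables. At the same density, Theorem 4 gives false valleys of width of order $\sqrt n$.

## IX. CONCLUSION

For fixed $k,\alpha,p$ and $r\to\infty$, the false valleys of the planted RB model can resist mean slopes up to $\sqrt{k+1}$ and no further. For $r=o(n^{2k-2})$, the single valley picture of [4] therefore holds above overlap $(1+o(1))yn$, and this boundary cannot be lowered. The picture holds in the whole configuration space only if moves may change at least $k$ variables. For moves of size $k\le\ell=o(n)$, it begins at $r_\ell$.

These results describe the landscape, and they do not determine the running time of a particular search algorithm. The exact constants at a fixed moderate density also remain open, because the cancellation in Sec. IV requires the bias of each constraint to be small.

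## APPENDIX A

In this appendix we prove (19). We first compute the correlation between the biases of two configurations. We then bound the likelihood of a typical configuration, and finally sum over pairs.

**Correlations.** For $U\supseteq M$ write $z=|U|/n$, and define
$$h_{\sigma,U}(c)=\theta\Big[-u\,\zeta_c(\sigma)\mathbf 1[e\subseteq U]+w\sum_{i\in e\setminus M}\zeta_c(\sigma^i)\mathbf 1[e\setminus\{i\}\subseteq U]\Big],$$
$$\rho_U=v\theta^2\,(u^2z^k+kw^2z^{k-1}).$$
Let $\sigma,\sigma'\in\Omega$ agree exactly on $U$. With probability $1-o(1)$ the scope misses $M$. In that case $\sigma_e$ contains no planted value, and $\sigma^i_e$ contains one only at position $i$. So the tuples in $h_\sigma$ and $h_{\sigma'}$ can coincide in only two ways: $\sigma_e=\sigma'_e$ when $e\subseteq U$, and $\sigma^i_e=(\sigma')^i_e$ when $e\setminus\{i\}\subseteq U$.

Thus $h_{\sigma,U}$ is the common part of the two functions. By (3), each of
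$$\mathbb E_P[h_\sigma h_{\sigma'}],\qquad \mathbb E_P[h_\sigma h_{\sigma,U}],\qquad \mathbb E_P[h_{\sigma'}h_{\sigma,U}],\qquad \mathbb E_P[h_{\sigma,U}^2]\tag{A1}$$
equals $\rho_U+o(\theta^2)$, uniformly in $\sigma,\sigma'$. By (2) and $k\ge2$,
$$t\rho_U/2=\big(u^2z^k/k+w^2z^{k-1}\big)n\ln d\le Iz\,n\ln d.\tag{A2}$$

**Likelihoods.** Let $Q=P^{t_1+t_2}$. Given $\sigma$, the density of $\mathcal D$ with respect to $Q$ is $L_\sigma=L^{(1)}_\sigma L^{(2)}_\sigma$, where
$$L^{(1)}_\sigma=\prod_{\text{group }1}(1+h_\sigma(c)),\qquad L^{(2)}_\sigma=\prod_{\text{group }2}(1+g_\sigma(c)).$$
The set $B$ in $g_\sigma$ is computed from $\sigma$ and group 1. Put $\beta=(1-I)\epsilon/4$. Call $\sigma$ *typical* for $\mathcal D$ if
$$L^{(1)}_\sigma\le d^{(I+\beta)n},\qquad L^{(2)}_\sigma\le d^{\beta n},\qquad \sum_{\text{group }1}h_{\sigma,U}(c)\le t_1\rho_U+\beta n\ln d\quad\text{for all }U\supseteq M.\tag{A3}$$
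The configuration $\sigma$ chosen in Sec. IV satisfies all three bounds w.h.p.:

1. The mean of $\ln L^{(1)}_\sigma$ is $t_1(\mathbb E_Ph_\sigma^2/2+O(\theta^3))\le(I+o(1))n\ln d$. Its variance is $O(t\theta^2)=O(n\ln d)$. Chebyshev's inequality applies.
2. Given group 1, the mean of $L^{(2)}_\sigma$ is $(1+\mathbb E_Pg_\sigma^2)^{t_2}\le\exp(O(|B|\ln d/\epsilon))$. This is $d^{o(n)}$ w.h.p., since $|B|=o(n)$. Markov's inequality applies.
3. For each $U$, the last sum in (A3) has mean $t_1\rho_U+o(n\ln d)$ by (A1), and its terms are $O(\theta)$. By (7), it violates the bound with probability at most $d^{-c_3n}$, where $c_3>0$ is a constant. There are at most $2^n$ sets $U$.

Since $(\sigma',\mathcal D)$ has the law of $(\sigma,\mathcal D)$, the configuration $\sigma'$ is also typical w.h.p.

Let $\bar L=|\Omega|^{-1}\sum_{\sigma\in\Omega}L_\sigma$. This is the density of $\mathcal D$ with respect to $Q$, so
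$$\Pr(\bar L<2^{-n})=\mathbb E_Q\big[\bar L\,\mathbf 1[\bar L<2^{-n}]\big]\le2^{-n}.$$
Hence w.h.p.
$$\pi(\sigma')=\frac{L_{\sigma'}}{|\Omega|\bar L}\le d^{-(1-I-2\beta-o(1))n},$$
which proves the second part of (19).

**Pairs.** The joint density of $(\sigma,\sigma',\mathcal D)$ is $L_\sigma L_{\sigma'}/(|\Omega|^2\bar L)$. Therefore
$$\Pr(|U|>\epsilon n)\le o(1)+\frac{2^n}{|\Omega|^2}\sum_{\sigma,\sigma':\,|U|>\epsilon n}\mathbb E_Q\big[L_\sigma L_{\sigma'}\mathbf 1[\sigma,\sigma'\text{ typical}]\big].\tag{A4}$$
Use the second bound of (A3) for both configurations, and the third bound for $\sigma$. The expectation in (A4) is then at most
$$d^{3\beta n}\exp(t_1\rho_U)\Big(\mathbb E_P\big[(1+h_\sigma)(1+h_{\sigma'})\exp(-h_{\sigma,U})\big]\Big)^{t_1}.$$
Expand the inner expectation to second order in $\theta$. The linear terms have mean zero, so by (A1) it equals
$$1+\rho_U-\rho_U-\rho_U+\tfrac12\rho_U+o(\theta^2)=1-\tfrac12\rho_U+o(\theta^2).$$
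By (A2), the expectation in (A4) is thus at most $d^{(Iz+3\beta+o(1))n}$.

The fraction of pairs in $\Omega^2$ with a given agreement set $U$ is at most $(d-1)^{-(|U|-m)}=d^{-(z-o(1))n}$. Summing over the at most $2^n$ sets with $z>\epsilon$ gives
$$\Pr(|U|>\epsilon n)\le o(1)+4^n\,d^{(-(1-I)\epsilon+3\beta+o(1))n}=o(1).$$
This proves the first part of (19). ∎
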